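# The Optimal Number of Inexact Evaluations, up to Logarithms, for Families of Inverse Strongly-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. J. Zaslavski recently showed that the Cimmino algorithm finds an approximate common solution of finitely many inverse strongly-monotone variational inequalities despite computational errors. We determine, up to logarithmic factors, how many operator evaluations this task requires. Suppose that $m\ge2$ problems have a common solution in the unit ball, that every residual must be at most a small $\epsilon$, and that each evaluation has an error of at most $\delta$, where $0\le\delta\le\epsilon^2/80$. We give a randomized algorithm that uses
$$m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-2}+m\delta\epsilon^{-4}$$
evaluations in expectation, up to a factor $O(\log^4(m/\epsilon))$. In an infinite-dimensional Hilbert space, no randomized algorithm can improve on this expression by more than a factor $O(\log^{10}(1/\epsilon))$. Only evaluations are counted, and all other arithmetic is exact.

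**Keywords:** computational error; Hilbert space; nonexpansive mapping; oracle complexity; variational inequality

**MSC:** 47H05; 47H09; 90C60

## 1. Introduction

Takahashi and Toyoda [1] gave a weakly convergent method for finding a fixed point of a nonexpansive mapping that also solves an inverse strongly-monotone variational inequality. Zaslavski [2] asked the quantitative question for a family of $m$ such problems: how much work does accuracy $\epsilon$ take when the computations have errors of size $\delta$? He analyzed the Cimmino algorithm [3]. With equal weights, his Theorem 2 gives $O(m\epsilon^{-2})$ iterations, and hence $O(m^2\epsilon^{-2})$ evaluations, when $\delta$ is at most a small multiple of $\epsilon^2/m$. Always using the most violated problem gives $O(m\epsilon^{-2})$ evaluations. This is the best bound for general families that we know in the literature.

Sharp results are available for related problems.

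- For one nonexpansive mapping, the Halpern iteration needs $O(\epsilon^{-1})$ exact evaluations [4], which is optimal for deterministic methods [5].
- Finite-sum methods [6,7] make the residual of the *average* operator small. In general, that residual must be of order $\epsilon^2/m$ to ensure that every individual residual is at most $\epsilon$.
- The closest work concerns the maximum of $m$ Lipschitz convex functions. Carmon, Jambulapati, Jin and Sidford [8] and Asi et al. [9] showed that its minimization takes $m\epsilon^{-2/3}+\epsilon^{-2}$ exact evaluations, up to logarithms. Their upper bound covers metric projections. It does not cover our problem, in which the residuals are not convex and the operators are not gradients.

We answer the question of [2] for the class of all algorithms. Theorems 1 and 2 show that, in infinite dimension and for $0\le\delta\le\epsilon^2/80$, the optimal number of evaluations equals
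$$\Xi:=m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-2}+m\delta\epsilon^{-4}\tag{1}$$
up to logarithms. The second term shows that these variational inequalities can be strictly harder than convex feasibility problems. The third term is the price of the computational errors. The restriction on $\delta$ is necessary up to a constant (Remark 1).

The algorithm uses nested projections as in [10], cuts obtained at a separate point for each operator as in projective splitting [11], and multiplicative reweighting as in [12,13]. Its new ingredient is the choice of the evaluation points. Each operator is evaluated at an offset built from its past values on all dyadic time scales, and this compensates for the lack of convexity.

The lower bound uses shift operators as in [5], and randomly rotated chains with randomly assigned links as in [8,14]. In particular, the mechanism behind the first term of (1) is that of [8]. The other two terms come from a new construction, in which delay lines hide constraints on all dyadic scales.

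## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $B(x,r)$ for a closed ball, $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants. A mapping $F$ is $\alpha$-inverse strongly-monotone if
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$$
on its domain. We use the following known facts [15,16].

**Lemma 1.**

1. *$P_D$ is nonexpansive, $I-P_D$ is $1$-inverse strongly-monotone, and $\|y-P_Dx\|^2+\|x-P_Dx\|^2\le\|x-y\|^2$ for $y\in D$.*
2. *$G$ is $1$-inverse strongly-monotone if and only if $I-2G$ is nonexpansive.*
3. *(Kirszbraun–Valentine) A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

An *instance* consists of $1$-inverse strongly-monotone mappings $G_1,\dots,G_m:H\to H$, $m\ge2$, with a common zero $z\in B(0,1)$. A *query* $(i,y)$ returns a vector $g$ with
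$$\|g-G_iy\|\le\delta .$$
The error may depend on the whole past of the computation. A point $x$ is an *$\epsilon$-solution* if $\max_i\|G_ix\|\le\epsilon$.

Let $\mathcal N(m,\epsilon,\delta)$ be the least $N$ for which some randomized algorithm makes at most $N$ queries and returns an $\epsilon$-solution with probability at least $2/3$, for every instance and all admissible errors. If the solution lies in $B(x_0,R)$, translation and scaling replace $\epsilon,\delta$ by $\epsilon/R,\delta/R$.

This model contains the variational inequalities of [2]. Let $K\subset U$ be nonempty closed convex sets, let $F$ be $\alpha$-inverse strongly-monotone on $U$, and let $0<\lambda\le2\alpha$. The mapping $T=P_K(I-\lambda F)$ is nonexpansive, and its fixed points are the solutions of the variational inequality for $(F,K)$. Put $G=(I-TP_U)/2$. If $\|Gx\|\le\epsilon$, then $x'=P_Ux$ satisfies $\|x'-Tx'\|\le2\epsilon$. By [2, Lemma 3],
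$$\langle Fx',\xi-x'\rangle\ge-2\epsilon\lambda^{-1}\|\xi-x'\|-4\epsilon^2\lambda^{-1}-2\epsilon\|Fx'\|,\qquad \xi\in K .$$
The same choice of $G$ handles any nonexpansive $T:U\to U$. The merely quasi-nonexpansive mappings also allowed in [2] are not covered by our upper bound. Conversely, each of our instances is a family of variational inequalities with $K=H$, and its $\epsilon$-solutions are exactly the approximate common solutions in the sense of [2].

We now describe the algorithm. Its parameters are powers of two $b,k$ and positive numbers $a,\eta$ such that
$$k\ge b>\log_2(em),\qquad \delta\le\eta^2,\qquad W:=9bk\eta^2\le1/2. \tag{2}$$
In particular, $b\ge4$. Let $\mathcal D$ be the family of dyadic subintervals of $\{1,\dots,k\}$, including the singletons and the whole set. Each index lies in $\ell=1+\log_2k$ of them. For $r\in\{10,30\}$ put
$$d_r(g,u)=\frac{(\|g\|^2-\langle g,u\rangle-r\delta)_+}{\|g\|},\qquad d_r(0,u)=0 .$$

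The algorithm keeps a polyhedron $Q$, the point $x=P_Q0$, and a list of *records*. Record $s$ consists of a point $x_s$, vectors $\gamma_{i,s}$ and numbers $\psi_{i,s}\in[0,1]$ for $i\le m$. When records $1,\dots,t-1$ are stored, the offsets and the probability weights are
$$u_{i,t}=-\frac1\ell\sum_{B\in\mathcal D,\ B\ni t}\ \ \sum_{s\in B,\ s<t}\gamma_{i,s},\qquad p_i\ \propto\ 2^{\sum_{s<t}\psi_{i,s}} . \tag{3}$$

**Initialization.** Set $Q=H$ and $x=0$, with no records.

**Iterative step.** Perform a single step with probability $1-1/m$, and a sweep otherwise.

*Single step.* Draw $i$ from $p$, and let $g$ be the answer to the query $(i,x+u_{i,t})$. Intersect $Q$ with
$$\{\zeta:\ \langle g,x-\zeta\rangle\ge\|g\|^2-\langle g,u_{i,t}\rangle-10\delta\} \tag{4}$$
and recompute $x$.

*Sweep.* For every $i$, let $g_i$ be the answer to the query $(i,x+u_{i,t})$, and put
$$\psi_i=\min\{1,\ d_{30}(g_i,u_{i,t})^2/(k\eta^2)\}.$$
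If $\sum_ip_i\psi_i>1/k$, discard the sweep. Otherwise store record $t$ with $x_t=x$ and $\psi_{i,t}=\psi_i$, setting $\gamma_{i,t}=g_i$ if $\psi_i<1$ and $\gamma_{i,t}=0$ if $\psi_i=1$. After storing a record, apply the first of the following rules whose condition holds, if there is one.

- (a) If $b$ divides $t$ and $\|x_t\|^2-\|x_{t-b+1}\|^2>ba^2$, delete the last $b$ records.
- (b) If $t=k$ and $\|x_k\|^2-\|x_1\|^2>ka^2$, delete all records.
- (c) If $t=k$, stop and return $\bar x=k^{-1}\sum_{s=1}^kx_s$.

Deleting records does not change $Q$. As in the Cimmino algorithm, the evaluations of a sweep can be made in parallel.

## 3. Auxiliary Results

**Lemma 2.** *Let $\delta\le1$ and $\|x\|,\|u\|\le1$. Let $g,g'$ be two admissible answers to the query $(i,x+u)$. Then*
$$\langle g,x-z\rangle\ge\|g\|^2-\langle g,u\rangle-10\delta,\qquad d_{30}(g',u)^2\le2\,d_{10}(g,u)^2 .$$

**Proof.** Put $y=x+u$. Then $\|G_iy\|\le\|y-z\|\le3$ and $\|g\|,\|g'\|\le4$. Hence
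$$\langle g,y-z\rangle\ge\|G_iy\|^2-3\delta\ge\|g\|^2-10\delta,$$
which is the first assertion.

For the second, assume $d_{30}(g',u)>0$. Then $30\delta<5\|g'\|$, so $\|g\|\le\|g'\|+2\delta\le\frac43\|g'\|$. Replacing $g'$ by $g$ changes $\|g'\|^2-\langle g',u\rangle$ by at most $18\delta$. Therefore $d_{10}(g,u)\ge\frac34d_{30}(g',u)$. $\square$

In the next two proofs we fix $i$ and omit it from the notation.

**Lemma 3.** *Suppose that records $1,\dots,t$ are stored. Fix $i$, and put $\gamma(B)=\sum_{s\in B,\,s\le t}\gamma_s$. Then*
$$\sum_{s\le t}\psi_s<b,\qquad \sum_{s\le t}\|\gamma_s\|^2\le4W,\qquad \sum_{B\in\mathcal D}\|\gamma(B)\|^2\le2\ell W,\qquad \sum_{s\le t}\langle\gamma_s,u_s\rangle\le2W .$$
*Every offset satisfies $\|u_s\|^2\le2W\le1$.*

**Proof.** Only final segments of the list are ever deleted. Thus each stored record was made with the offsets and weights (3) given by its stored predecessors.

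Since $2^\psi\le1+\psi$ on $[0,1]$, a record multiplies the sum of the unnormalized weights by at most $1+1/k$. That sum is therefore at most $em$, which gives the first inequality.

Each index lies in $\ell$ dyadic intervals, so (3) gives the identity
$$\sum_{s\le t}\langle\gamma_s,u_s\rangle=\frac12\sum_{s\le t}\|\gamma_s\|^2-\frac1{2\ell}\sum_{B\in\mathcal D}\|\gamma(B)\|^2 . \tag{5}$$
If $\psi_s<1$, then
$$\|\gamma_s\|^2-\langle\gamma_s,u_s\rangle\le30\delta+d_{30}(\gamma_s,u_s)\|\gamma_s\|\le30\delta+k\eta^2\psi_s+\tfrac14\|\gamma_s\|^2 .$$
If $\psi_s=1$, then $\gamma_s=0$ and the same bound holds. Summing and using (5), we obtain
$$\frac14\sum_{s\le t}\|\gamma_s\|^2+\frac1{2\ell}\sum_{B\in\mathcal D}\|\gamma(B)\|^2\le(30+b)k\eta^2\le W .$$
Together with (5), this proves the other three inequalities. Finally, $u_1=0$, and for $t<k$ convexity gives
$$\|u_{t+1}\|^2\le\ell^{-1}\sum_{B\ni t+1}\|\gamma(B)\|^2\le2W.\qquad\square$$

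By Lemmas 2 and 3 and induction, $z\in Q$ and $\|x\|\le1$ throughout the run. The sets $Q$ decrease. Hence, by Lemma 1, an iterate $x$ and any later iterate $x'$ satisfy
$$\|x'-x\|^2\le\|x'\|^2-\|x\|^2\le1 . \tag{6}$$

**Lemma 4.** *If the algorithm returns $\bar x$, then for every $i$,*
$$\|G_i\bar x\|\le\big(6(\ell+2b)\sqrt b\,a\eta\big)^{1/2}+29\sqrt{bk}\,\eta+2b^{3/2}a/k .$$

**Proof.** Put $q=G\bar x$, $y_s=x_s+u_s$ and $\rho=a\sqrt k$. By rule (b) and (6), $\|x_s-\bar x\|\le\min\{1,\rho\}$.

Call $s$ *good* if $\psi_s<1$. Fewer than $b$ indices are not good, so each of the groups $\{1,\dots,b\},\{b+1,\dots,2b\},\dots$ contains a good index. Let $\pi(t)=t$ if $t$ is good, and otherwise let $\pi(t)$ be a good index in the group of $t$. By rule (a), (6) and Lemma 3,
$$\Big\|\sum_{t=1}^k(y_{\pi(t)}-\bar x)\Big\|\le\sum_t\|x_{\pi(t)}-x_t\|+\sum_t\|u_{\pi(t)}\|\le b^{3/2}a+k\sqrt{2W}. \tag{7}$$

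For good $s$ we have $\|\gamma_s-Gy_s\|\le\delta$ and $\|y_s-\bar x\|\le2$. Inverse strong monotonicity gives
$$\tfrac12\|q\|^2\le\|Gy_s-q\|^2+\|Gy_s\|^2\le\langle\gamma_s-q,y_s-\bar x\rangle+2\|\gamma_s\|^2+4\delta . \tag{8}$$

The main term in the sum of these inequalities is $\sum_s\langle\gamma_s,x_s-\bar x\rangle$. Let $\bar x_B$ be the mean of $x_s$ over $B$, and let $B^+$ be the dyadic parent of $B$. If $B_1,B_2$ are the halves of $B^+$, then (6) gives
$$\sum_{j=1,2}\|\bar x_{B_j}-\bar x_{B^+}\|^2=\tfrac12\|\bar x_{B_1}-\bar x_{B_2}\|^2\le\tfrac12\big(\|x_{\max B^+}\|^2-\|x_{\min B^+}\|^2\big).$$
Over the parents of any one length, these bounds add up to at most $\rho^2/2$. Telescope $x_s-\bar x$ along the dyadic intervals containing $s$. The Cauchy–Schwarz inequality and Lemma 3 yield
$$\sum_s\langle\gamma_s,x_s-\bar x\rangle=\sum_{B\ne\{1,\dots,k\}}\langle\gamma(B),\bar x_B-\bar x_{B^+}\rangle\le\sqrt{2\ell W}\sqrt{\ell\rho^2/2}=\ell\rho\sqrt W .$$

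Recall that $\gamma_s=0$ unless $s$ is good, and that $\|\gamma_s\|\le2\sqrt W$. Passing from $s$ to $\pi(t)$ adds fewer than $b$ terms to each sum. Hence
$$\sum_t\langle\gamma_{\pi(t)},x_{\pi(t)}-\bar x\rangle\le(\ell+2b)\rho\sqrt W,$$
$$\sum_t\big(\langle\gamma_{\pi(t)},u_{\pi(t)}\rangle+2\|\gamma_{\pi(t)}\|^2+4\delta\big)\le(2+3b)W+(8+8b)W+W\le22bW .$$
Sum (8) over $s=\pi(1),\dots,\pi(k)$, use (7), and substitute the values of $\rho$ and $W$. This gives
$$\|q\|^2\le6(\ell+2b)\sqrt b\,a\eta+396b^2\eta^2+\|q\|\big(2b^{3/2}a/k+9\sqrt{bk}\,\eta\big).$$
For nonnegative numbers, $r^2\le A+A'r$ implies $r\le\sqrt A+A'$. Since $b\le\sqrt{bk}$, the lemma follows. $\square$

The last lemma is used in the lower bound. It changes a nonexpansive mapping slightly so that very small coordinates of a query reveal nothing, even when evaluations are exact. For a finite set $\mathcal I$ and $A\subset\mathcal I$, let $P_A$ be the coordinate projection of $\mathbb R^{\mathcal I}$ onto $\mathbb R^A$.

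**Lemma 5.** *Let $d=|\mathcal I|$, $\nu\in(0,1)$, $\xi_1=\nu/(2\sqrt d)$ and $\xi_0=\xi_1e^{-4d/\nu}$. Let $T:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ be nonexpansive. Suppose that each $D\subset\mathcal I$ is assigned a set $\Sigma(D)\supset D$ with $T(\mathbb R^D)\subset\mathbb R^{\Sigma(D)}$. Put*
$$T^A=P_ATP_A+I-P_A,\qquad D_\theta(x)=\{j:|x_j|>\theta\},$$
$$\widetilde Tx=\frac{\nu}{4d}\int_{\xi_0}^{\xi_1}T^{\Sigma(D_\theta(x))}x\,\frac{d\theta}{\theta}. \tag{9}$$
*Then $\|\widetilde Tx-Tx\|\le\nu$ for all $x$, and $\widetilde T$ is $(1+\nu)$-Lipschitz.*

**Proof.** The integral in (9) is an average, and every $T^A$ is nonexpansive. Let $A=\Sigma(D_\theta(x))$. The mappings $T^A$ and $T$ agree at $P_{D_\theta(x)}x$, which is within $\sqrt d\,\theta$ of $x$. Hence $\|T^Ax-Tx\|\le2\sqrt d\,\theta\le\nu$.

If $D_\theta(x)=D_\theta(x')$, the vectors averaged at $x$ and $x'$ are at distance at most $\|x-x'\|$. Otherwise their distance is at most $\|x-x'\|+4\sqrt d\,\theta$. The second case occurs on a set of $\theta$ of length at most $\sum_j|x_j-x_j'|\le\sqrt d\,\|x-x'\|$. Integration gives the Lipschitz bound. $\square$

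## 4. Inexact Iterates: The Upper Bound

The following theorem bounds the work of the algorithm in any Hilbert space.

**Theorem 1.** *Let $m\ge2$, $0<\epsilon\le1/2$, $0\le\delta\le\epsilon^2/80$ and $L=\log_2(m/\epsilon)$. There is a randomized algorithm that, for every instance and all admissible errors, stops almost surely, returns an $\epsilon$-solution, and makes at most $CL^4\,\Xi$ queries in expectation. Consequently,*
$$\mathcal N(m,\epsilon,\delta)\le3CL^4\,\Xi .$$

**Proof.** We first count the queries for arbitrary parameters satisfying (2), and then choose the parameters.

Each use of rule (a) removes $b$ records that were made while $\|x\|^2$ increased by more than $ba^2$. These time intervals do not overlap, and $\|x\|^2\le1$. So rule (a) removes at most $a^{-2}$ records in total. The same holds for rule (b). Thus at most $2a^{-2}+k$ records are ever made.

At the beginning of an iterative step, let $\psi_i^*$ be the supremum of $\psi_i$ over all admissible answers to the query $(i,x+u_{i,t})$. Call the step *ready* if $\sum_ip_i\psi_i^*\le1/k$. A ready step makes a record with probability $1/m$. Therefore the expected number of ready steps is at most $m(2a^{-2}+k)$.

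The distance from $x$ to the set (4) is $d_{10}(g,u_{i,t})$. By (6) and Lemma 2, a single step with index $i$ increases $\|x\|^2$ by at least $k\eta^2\psi_i^*/2$. Since $1-1/m\ge1/2$, a step that is not ready increases $\|x\|^2$ by at least $\eta^2/4$ in conditional expectation. Hence the expected number of such steps is at most $4\eta^{-2}$.

Every step makes at most two queries in conditional expectation. The algorithm therefore stops almost surely, and its expected number of queries is at most
$$8\eta^{-2}+2m(2a^{-2}+k). \tag{10}$$

Put $\epsilon_1=\epsilon/(200L)$, and assume first that $\delta\le\epsilon_1^2$. Let $b$ be the least power of two exceeding $\log_2(em)$, and set
$$\eta=\max\{\sqrt\delta,\ \epsilon_1m^{-1/4}\},\qquad a=\min\{\epsilon_1^2/\eta,\ \epsilon_1^{1/3}\}.$$
Let $k$ be the power of two in $[ba/\epsilon_1,\,2ba/\epsilon_1)$. Then $\eta\le\epsilon_1\le a$ and
$$a\eta\le\epsilon_1^2,\qquad k\eta^2\le2b\epsilon_1^2,\qquad b\le k\le2b\epsilon_1^{-2/3},\qquad b\le3L,\qquad \ell\le6L .$$
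Thus (2) holds, and Lemma 4 gives
$$\|G_i\bar x\|\le\epsilon_1\Big(\big(6(\ell+2b)\sqrt b\big)^{1/2}+42b+2\sqrt b\Big)\le200L\epsilon_1=\epsilon .$$
Moreover,
$$\eta^{-2}\le\sqrt m\,\epsilon_1^{-2},\qquad a^{-2}\le\epsilon_1^{-2/3}+m^{-1/2}\epsilon_1^{-2}+\delta\epsilon_1^{-4}.$$
Hence (10) is at most $CL^4\Xi$.

If $\epsilon_1^2<\delta\le\epsilon^2/80$, a simpler method suffices. Query all operators at $x=P_Q0$. If every answer has norm at most $\epsilon/2$, then $x$ is an $\epsilon$-solution. Otherwise add the cut (4), with zero offset, for an answer $g$ of larger norm. Since $d_{10}(g,0)\ge\epsilon/4$, inequality (6) shows that this happens at most $16\epsilon^{-2}$ times. The number of queries is at most $17m\epsilon^{-2}\le CL^2m\delta\epsilon^{-4}$.

The bound on $\mathcal N$ follows from Markov's inequality. $\square$

## 5. Arbitrary Algorithms: The Lower Bound

The next theorem places no restriction on the query points or on the computations between queries. It includes the exact case $\delta=0$.

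**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. If $H$ is infinite-dimensional, $m\ge2$, $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon^2$, then*
$$\mathcal N(m,\epsilon,\delta)\ge c\,\Xi/\log^{10}(1/\epsilon).$$

**Proof.** We construct $n$ hidden directions, the last of which is needed for an $\epsilon$-solution. We then show that a query advances the algorithm through these directions by only $O(m^{-1}\log n)$ on average.

Consider an algorithm making at most $N\ge1$ queries. Put $m'=m-1$, and let $n=2^J$ be the least power of two with $J\ge1$ and
$$m'n\ge32(J+2)N. \tag{11}$$
Set
$$M=2N+1,\qquad \beta=\frac1{2\sqrt{n(J+2)}},\qquad \mu=\frac1{2\sqrt M},\qquad \Gamma=\mu^2+\delta,$$
$$\kappa=\min\Big\{\frac16,\frac{\sqrt\Gamma}{2\beta}\Big\},\qquad V=\frac\beta{J+2}\max\Big\{\frac1{2n},\frac{\sqrt\kappa}{4J}\Big\}.$$
Steps 1–5 show that if $V>4\epsilon$, then the algorithm succeeds with probability at most $1/2$ on some instance.

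**Step 1. Model operators.** A *block* of level $j\in\{0,\dots,J\}$ is an integer interval $B=(p,t]\subset(0,n]$ of size $|B|=t-p=2^j$, where $2^j$ divides $p$. A *link* is an index $t\in\{1,\dots,n\}$ and has size $1$. In both cases $t$ is called the *end*. Each block and each link has an *owner* in $\{1,\dots,m'\}$.

The model space $\mathbb R^{\mathcal I}$ has the coordinates
$$x_*;\qquad s_1,\dots,s_n;\qquad q_1,\dots,q_M;\qquad c_{i,B,l}\quad(i\le m',\ B\text{ a block},\ 1\le l\le|B|).$$
We use the same symbols for their labels in $\mathcal I$. Put $v_0=\beta$ and $v_t=(s_t)_+$.

For $i\le m'$, let $T_i$ be the average of the following $J+2$ mappings, called *layers*. Every layer replaces $(q_1,\dots,q_M)$ by $(\mu,q_1,\dots,q_{M-1})$. Unless stated otherwise, it replaces $s_t$ by $v_t$ and keeps the coordinates $c$.

*The link layer.* Put $\omega_t=v_{t-1}-v_t$ if $i$ owns link $t$. Put $\omega_t=0$ otherwise, and also for $t=n+1$. Replace $s_t$ by $v_t+(\omega_t-\omega_{t+1})/4$, and replace $x_*$ by $\frac12\max_t(\omega_t)_+$.

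*The layer of level $j$.* For each block $B=(p,t]$ of this level, put
$$w_B=v_p-v_t,\qquad h_B=\begin{cases}\min\{v_t,w_B\}&\text{if $i$ owns }B,\\0&\text{otherwise,}\end{cases}\qquad f_B=3\kappa^2w_B+\kappa h_B .$$
Let $r_t=v_t-f_{B'}$, where $B'$ is the next block of this level, with $f_{B'}=0$ if $t=n$. Writing $c_l$ for $c_{i,B,l}$, replace $(c_1,\dots,c_{|B|};\,s_t)$ by
$$\begin{cases}(r_t+\kappa w_B,\ c_1,\dots,c_{|B|-1};\ c_{|B|})&\text{if $i$ owns }B,\\(\kappa w_B,\ c_1,\dots,c_{|B|-1};\ r_t)&\text{otherwise.}\end{cases}$$
Replace $x_*$ by $\sqrt\kappa\max_B(h_B)_+$.

Let $z^0$ be the point with $x_*=0$, all $s_t=\beta$ and all $q_l=\mu$, and with $c_{i,B,l}=\beta$ if $i$ owns $B$ and $c_{i,B,l}=0$ otherwise. Every layer fixes $z^0$, and $\|z^0\|^2=1/2$.

Let $\Delta$ denote the difference of a quantity at two points $x,x'$. We claim that
$$\|T_ix-T_ix'\|^2\le\|x-x'\|^2+3\kappa^2(\Delta s_n)^2-(\Delta q_M)^2. \tag{12}$$
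By convexity it suffices to check each layer. The shift of $q$ accounts for the last term. Also, $|\Delta v_t|\le|\Delta s_t|$ and $\Delta v_0=0$.

In the link layer, $\sum_t\Delta v_t(\Delta\omega_t-\Delta\omega_{t+1})=-\sum_t(\Delta\omega_t)^2$. So the new coordinates $s$ contribute at most $\sum_t(\Delta v_t)^2-\frac14\sum_t(\Delta\omega_t)^2$. The new $x_*$ contributes at most $\frac14\sum_t(\Delta\omega_t)^2$, which proves (12) for this layer.

In a layer of level $j$, the new coordinates $s,c$ contribute at most $\sum(\Delta v_t)^2+\sum(\Delta c)^2+E$, where
$$E=-2\sum_B\Delta v_p\,\Delta f_B+2\kappa\sum_{B\text{ owned by }i}\Delta v_t\,\Delta w_B+2\sum_B(\Delta f_B)^2+2\kappa^2\sum_B(\Delta w_B)^2 .$$
Here we expanded the squares and used $-2\kappa\Delta f_{B'}\Delta w_B\le(\Delta f_{B'})^2+\kappa^2(\Delta w_B)^2$. Telescoping gives
$$2\sum_B\Delta v_p\,\Delta w_B=\sum_B(\Delta w_B)^2-(\Delta v_n)^2 .$$
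If $i$ owns $B$, then $\Delta h_B$ lies between $\Delta v_t$ and $\Delta w_B$. Since $v_p=v_t+w_B$,
$$\Delta v_p\,\Delta h_B-\Delta v_t\,\Delta w_B-(\Delta h_B)^2=(\Delta h_B-\Delta v_t)(\Delta w_B-\Delta h_B)\ge0 .$$
Finally, $2(\Delta f_B)^2\le36\kappa^4(\Delta w_B)^2+4\kappa^2(\Delta h_B)^2$. These relations give
$$E\le3\kappa^2(\Delta v_n)^2-\kappa^2(1-36\kappa^2)\sum_B(\Delta w_B)^2-(2\kappa-4\kappa^2)\sum_B(\Delta h_B)^2 .$$
The new $x_*$ contributes at most $\kappa\sum_B(\Delta h_B)^2$. As $\kappa\le1/6$, inequality (12) follows.

**Step 2. A violation when $s_n=0$.** We show that
$$s_n=0\quad\Longrightarrow\quad\max_{i\le m'}(T_ix)_*\ge V. \tag{13}$$
The $*$-coordinate of every layer is nonnegative. Since $v_0=\beta$ and $v_n=0$, some link has $v_{t-1}-v_t\ge\beta/n$. Its owner gives the first term in the definition of $V$.

For the second term, let $t<n$ be the largest index such that $v_0,\dots,v_t\ge\beta/4$. If $v_t\ge\beta/2$, the link layer of the owner of link $t+1$ has $*$-coordinate at least $\beta/8\ge\sqrt\kappa\beta/(4J)$. Otherwise, split $(0,t]$ into at most $J$ blocks. One of them has $w_B\ge\beta/(2J)$, and the value of $v$ at its end is at least $\beta/4$. For its owner, $h_B\ge\beta/(4J)$. This proves (13).

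**Step 3. Supports.** For $D\subset\mathcal I$, let $\tau(D)$ be the largest $t$ with $s_t\in D$, or $0$ if there is none. Form $\Sigma_i(D)$ by adding the following labels to $D$:

- $x_*$, $q_1$, and $q_{l+1}$ whenever $q_l\in D$ and $l<M$;
- $s_t$ for all $t\le\tau(D)$, and $s_{\tau(D)+1}$ if $i$ owns link $\tau(D)+1$;
- $c_{i,B,1}$ for each block $B=(p,t]$ with $p\le\tau(D)$;
- $c_{i,B,l+1}$ whenever $c_{i,B,l}\in D$ and $l<|B|$;
- $s_t$ whenever $i$ owns $B=(p,t]$ and $c_{i,B,|B|}\in D$.

The set $\Sigma_i(D)$ increases with $D$, and the formulas of Step 1 give $T_i(\mathbb R^D)\subset\mathbb R^{\Sigma_i(D)}$. We also need the following property.

(P) *If $\tau(A)\le\tau$, then $P_AT_iP_A$ is determined by the owners of the blocks and links ending at or before $\tau$, together with whether $i$ owns link $\tau+1$.*

Indeed, on $\mathbb R^A$ a block with end $t>\tau$ has $h_B=r_t=0$, whoever owns it. Its two update rules then differ only in the coordinate $s_t$, which $P_A$ removes. A link $t>\tau+1$ has $\omega_t=0$.

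**Step 4. The instance.** Identify $\mathbb R^{\mathcal I}$ with the span of orthonormal vectors $e_j\in H$. Choose another unit vector $e_\infty$ orthogonal to them, and put $z=z^0+e_\infty/2$. Then $\|z\|<1$.

Let $Z$ be the projection of $\mathbb R^{\mathcal I}$ that sets $s_n$ and $q_M$ to zero. By (12), $T_iZ$ is nonexpansive. Apply Lemma 5 to $T_iZ$ and $\Sigma_i$, with a small $\nu$. Extend the resulting mapping by the identity on the orthogonal complement of $\mathbb R^{\mathcal I}$, and divide it by $1+\nu$. This gives a nonexpansive mapping $\widehat T_i:H\to H$.

Let $X$ consist of the points of $B(0,2)$ whose coordinates $s_n$, $q_M$ and $\langle x,e_\infty\rangle$ have absolute value at most $\xi_0$. For $x\in X$, let $x^\circ$ be obtained by setting these three coordinates to zero. Extending $T_i$ by the identity as well, we have
$$\|x-x^\circ\|\le C\nu,\qquad \|\widehat T_ix-T_ix^\circ\|\le C\nu .$$
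Use (12) with $x'=z^0$. Since $3\kappa^2\beta^2\le3\Gamma/4$ and $\delta\le1/4$,
$$\|T_ix^\circ+2\delta e_\infty-z\|^2\le\|x^\circ-z\|^2+3\kappa^2\beta^2-\mu^2-2\delta+4\delta^2\le\|x^\circ-z\|^2-\Gamma/4 .$$
Hence, for sufficiently small $\nu$ independent of the owners, we have $z\notin X$ and
$$\|\widehat T_ix+2\delta e_\infty-z\|\le\|x-z\|,\qquad\|\widehat T_ix-T_ix^\circ\|\le\epsilon\qquad(x\in X).$$
By Lemma 1, there is a nonexpansive $S_i:H\to H$ that equals $\widehat T_i+2\delta e_\infty$ on $X$ and fixes $z$. Define
$$G_i=\tfrac12\big(I-S_iP_{B(0,2)}\big)\quad(i\le m'),\qquad G_m=I-P_{\{x\in B(0,1):\ x_*=0\}} .$$
This is an instance with common zero $z$.

If $i\le m'$ and $x=P_{B(0,2)}y$ lies in $X$, answer the query $(i,y)$ by
$$\tfrac12(y-\widehat T_ix). \tag{14}$$
This answer has error $\delta$. Answer all other queries exactly.

An $\epsilon$-solution $x$ satisfies $\|x\|\le2$ and $|x_*|\le\epsilon$, because of $G_m$. If it lay in $X$, then (13) would give $2\|G_ix\|\ge V-2\epsilon>2\epsilon$ for some $i$. Therefore
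$$P_{B(0,2)}x\in X\quad\Longrightarrow\quad x\text{ is not an $\epsilon$-solution}. \tag{15}$$

**Step 5. What the algorithm can learn.** Choose all owners independently and uniformly. Keep $e_*$ fixed, and place the other vectors $e_j$ and $e_\infty$ in a subspace $H_0\perp e_*$ of large finite dimension. Rotate the instance and its answers by an independent Haar-distributed orthogonal transformation of $H_0$.

We define an auxiliary run of the algorithm. It maintains a set $\mathcal K\subset\mathcal I$, initially $\{x_*\}$, and we write $\tau=\tau(\mathcal K)$. A *move of $i$* replaces $\mathcal K$ by $\Sigma_i(\mathcal K)$. A move may perform *tests*:

- link $t$ is tested by $i$ at the first move of $i$ that starts with $\tau=t-1$;
- a block $B=(p,t]$ is tested by $i$ at the first move of $i$ that starts with $c_{i,B,|B|}\in\mathcal K$ and $\tau<t$.

A test *succeeds* if $i$ is the owner. After each move we disclose the results of its tests, the vectors $e_j$ with $j\in\mathcal K$, and the owners of all blocks and links ending at or before $\tau$.

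For each query $(i,y)$ with $i\le m'$, make two moves of $i$. Answer by (14), but in (9) replace $D_\theta(x)$ by its intersection with the set $\mathcal K$ held before these moves. Queries to $G_m$ are answered exactly.

These answers depend only on the query and the disclosed information. Indeed, all sets $A$ occurring in the modified formula (9) are known after the first move and are contained in the new $\mathcal K$. The second move supplies the link test required by (P).

We next bound the final value of $\tau$. It increases only through successful tests. A successful test advances it by at most the size of the tested block or link, because $c_{i,B,1}$ enters $\mathcal K$ only after $\tau\ge p$.

For a block or link $O$, let $n_O$ be its number of tests. A test of $B=(p,t]$ by $i$ is preceded by $|B|$ moves of $i$ that start with $p\le\tau<t$. At any time, at most one block of each level satisfies this inequality. Each move also tests at most one link. There are at most $2N$ moves, so
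$$\sum_O|O|\,n_O\le2N(J+2).$$

Until it is disclosed, the owner of $O$ is conditionally uniform among the indices that have not tested $O$. Thus each of the first $\lfloor m'/2\rfloor$ tests succeeds with conditional probability at most $2/m'$. A later success requires $n_O>m'/2$. It follows that some test of $O$ succeeds with probability at most $4\,\mathbb En_O/m'$. By (11),
$$\mathbb E\tau\le8N(J+2)/m'\le n/4 .$$
Hence $s_n$ enters $\mathcal K$ with probability at most $1/4$. The label $q_M$ never enters, because $M>2N$.

Given the disclosed information, each undisclosed vector $e_j$, including $e_\infty$, is uniform on the unit sphere of a subspace of dimension at least $\dim H_0-|\mathcal I|$. Let $x$ be the projection onto $B(0,2)$ of a query point or of the output. Chebyshev's inequality gives
$$\mathbb P\big(|\langle x,e_j\rangle|>\xi_0\big)\le\frac4{\xi_0^2(\dim H_0-|\mathcal I|)}$$
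for every vector that is undisclosed at that moment. Choose $\dim H_0$ so large that the union of these events has probability at most $1/4$.

With probability at least $1/2$, none of these events occurs and $s_n$ never enters $\mathcal K$. In that case every projected query lies in $X$ and satisfies $D_\theta(x)\subset\mathcal K$ for $\theta\ge\xi_0$. By induction, the true run coincides with the auxiliary run. The projected output also lies in $X$, so the algorithm fails by (15). Averaging over the random instance gives one instance on which the success probability is at most $1/2$.

**Step 6. The choice of $N$.** Put $\Lambda=\log(1/\epsilon)$ and $\Pi=C_1\Lambda^{10}$, where $C_1$ is a large absolute constant. It remains to show that $N\le\Xi/\Pi$ implies $V>4\epsilon$.

If $N\le m$, then $n$ is bounded by an absolute constant. So $V\ge c>4\epsilon$ when $\epsilon_0$ is small.

Let $N>m$. Since $\Xi\le3m\epsilon^{-2}$, the minimality of $n$ gives
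$$J\le C\Lambda,\qquad n\le C\Lambda N/m,\qquad \beta^2\ge c\,\frac m{N\Lambda^2}\ge c\,\Pi\epsilon^2\Lambda^{-2}.$$
If the first term of (1) is the largest, then $N\le3m\epsilon^{-2/3}/\Pi$, and
$$V\ge c\Lambda^{-3}(m/N)^{3/2}\ge c\Lambda^{-3}\Pi^{3/2}\epsilon .$$
Otherwise $N\le3\sqrt m\,\epsilon^{-2}/\Pi$ or $N\le3m\delta\epsilon^{-4}/\Pi$. Since $\Gamma\ge\delta+1/(12N)$, in both cases $\Gamma m/N\ge c\,\Pi\epsilon^4$. Therefore
$$V\ge c\Lambda^{-2}\min\{\beta,(\beta^2\Gamma)^{1/4}\}\ge c\,\epsilon\min\{\Lambda^{-3}\Pi^{1/2},\ \Lambda^{-5/2}\Pi^{1/4}\}.$$
For large $C_1$, each of these bounds exceeds $4\epsilon$. $\square$

**Remark 1.** If $H$ is infinite-dimensional and $16\epsilon^2\le\delta\le1/8$, then $\mathcal N(m,\epsilon,\delta)=\infty$. To see this, repeat Step 4 with
$$\widehat T_ix=x+(4\epsilon-x_*)e_*,\qquad z=e_\infty/2,\qquad X=\{x\in B(0,2):|\langle x,e_\infty\rangle|\le1/8\}.$$
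On $X$ we have $\|\widehat T_ix+2\delta e_\infty-z\|^2\le\|x-z\|^2+16\epsilon^2-\delta$, so the extensions $S_i$ exist. No point of $X$ is an $\epsilon$-solution, and the answers (14) do not depend on $e_\infty$. For any given $N$, choose $e_\infty$ at random in a subspace of sufficiently large dimension. All projected queries and the projected output then lie in $X$ with probability at least $1/2$.

## 6. An Example

Let $H$ be infinite-dimensional, let $\epsilon\to0$, and consider $m=\lceil\epsilon^{-2}\rceil$ variational inequalities. We omit logarithmic factors.

The guarantee for the Cimmino algorithm in [2] is $\epsilon^{-6}$ evaluations, with errors of order $\epsilon^4$. Using the most violated problem takes $\epsilon^{-4}$ evaluations. By Theorems 1 and 2, the optimal number is
$$\epsilon^{-3}+\delta\epsilon^{-6},\qquad 0\le\delta\le\epsilon^2/80 .$$

At $\delta=\epsilon^2/80$, the rule of the most violated problem is therefore optimal. As $\delta$ decreases to $\epsilon^3$, the necessary work decreases in proportion to $\delta$. Below $\epsilon^3$, more precise evaluations bring no further gain.

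If every $G_i$ has the form $I-P_{C_i}$ and evaluations are exact, the method of [9], applied to the distance functions, needs only $\epsilon^{-8/3}$ evaluations. Theorem 2 shows that no method for general inverse strongly-monotone families can attain that bound.

## References

1. Takahashi, W.; Toyoda, M. Weak convergence theorems for nonexpansive mappings and monotone mappings. *J. Optim. Theory Appl.* **2003**, *118*, 417–428.
2. Zaslavski, A.J. The Cimmino algorithm for inverse strongly-monotone mappings. *Axioms* **2026**.
3. Cimmino, G. Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. *Ric. Sci.* **1938**, *1*, 326–333.
4. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
5. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
6. Cai, X.; Alacaoglu, A.; Diakonikolas, J. Variance reduced Halpern iteration for finite-sum monotone inclusions. In *Proceedings of ICLR*, 2024.
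7. Zhou, Q. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
8. Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *Proceedings of COLT*, 2021; arXiv:2105.01778.
9. Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Stochastic bias-reduced gradient methods. In *Proceedings of NeurIPS*, 2021; arXiv:2106.09481.
10. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
11. Eckstein, J.; Svaiter, B.F. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.* **2009**, *48*, 787–811.
12. Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, *42*, 488–499.
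13. Assadi, S. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *Proceedings of SOSA*, 2024; arXiv:2307.02968.
14. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Proceedings of NIPS*, 2016.
15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
16. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* **1945**, *67*, 83–93.
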